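# Sharp Limits on Dual Rates for Duality-based Obstacle Avoidance between Rigid Polytopes with Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality-based control barrier functions certify the clearance between two bodies with a separating plane that moves at a bounded rate. We determine how large this rate must be. Consider rigid motions that keep a clearance $\epsilon$ for all time, with relative speed at most $V$ and relative acceleration at most $a$ between body points. For convex bodies in any dimension, a plane turning at rate $(V+\sqrt{V^2+\epsilon a})/\epsilon$ certifies the full clearance. For every pair of polytopes in dimension at least three, no smaller rate suffices for all such motions. For these pairs we also find the cost of rougher motions and of smoother planes. If the motions have smoothness $\beta\in[1,2]$, the $k$-th derivative of the dual vector is bounded by $B$, and $(k,\beta)\ne(1,2)$, then the worst-case loss in squared clearance is $\Theta(B^{-2\beta/(2k-\beta)})$. Even an analytic translation can fail to have a differentiable certificate. Finally, for the quadratic program of Thirugnanam, Zeng and Sreenath, we give a rate bound that is lossless under bounded acceleration, outside the program's almost-active band. Under a speed bound alone, in dimension at least three, its conservatism does not vanish as the rate bound grows.

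## I. Introduction

### A. Motivation

Thirugnanam, Zeng and Sreenath [1] enforce a control barrier function (CBF) constraint between polytopes by differentiating the dual of the minimum distance problem. The dual rates become variables of a quadratic program (QP). They are restricted by $|\dot\lambda|\le M$, where $M$ is only required to be large. The safety proof uses this restriction, but its effect on tight maneuvers is not quantified. In this paper, we ask which dual rates are needed to certify every safe motion, and how much clearance is lost when they are not available.

### B. Related Work

*1) Dual Variables in Obstacle Avoidance:* The optimal dual solution is shown in [1] to be right-differentiable almost everywhere, under an assumption that excludes fast switching of the closest faces. The closest later result is [2]: when one body is strongly convex, the optimal primal-dual pair solves an ordinary differential equation along the motion. The recent construction in [3] likewise needs one strictly convex body. Neither covers two polytopes.

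Other methods let the certificate be suboptimal. Funada et al. [4] make a supporting plane of an ellipsoid an extra state, and use a large gain so that it keeps up with the robots. Planners optimize over multipliers [5] or separating planes [6], [7] along a trajectory. Erickson et al. [8] count the changes of a separation certificate between moving polygons. We know of no earlier sharp bound on the rate or smoothness that a certificate between polytopes must have.

*2) Regularity of Parametric Problems:* Projections onto moving convex sets are Hölder continuous with exponent $1/2$ [9], and solutions of parametric QPs need not be Lipschitz [10]. Nearly parallel edges, which underlie most of our examples, are a familiar degeneracy in contact simulation [11]. Our positive result is analogous to the theorems of Glaeser [12] and Bronshtein [13], where bounds on higher derivatives make roots Lipschitz. We use Moreau's catching-up scheme [14] to pass from single steps to curves.

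### C. Contributions

Our results concern rigid bodies that keep a positive clearance. The upper bounds hold in every dimension, and the lower bounds hold for every pair of polytopes in dimension at least three.

- Under bounded speed and acceleration, the optimal dual vector has a square-integrable rate. No higher exponent admits a uniform bound (Theorem 1).
- Under the same bounds, a suboptimal dual vector certifies the full clearance at a bounded rate. We find the least such rate exactly (Theorem 2).
- We determine the worst-case clearance loss, up to constants, for every order of the dual dynamics and every motion smoothness between bounded speed and bounded acceleration (Theorem 3).
- For the QP of [1] and polytopes satisfying its assumptions, we give an explicit sufficient $M$ under bounded acceleration, outside its almost-active band. Under a speed bound alone, no $M$ suffices (Theorem 4).

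## II. Background

Robots $i$ and $j$ are compact convex sets $\bar{\mathcal P}^i,\bar{\mathcal P}^j\subset\mathbb R^l$. Polytopes always have non-empty interior. We fix $\epsilon,V,a>0$. The constants $c,C>0$ may change from line to line, and never depend on the rate bounds $B,M$ or the small parameters $\tau,\delta$.

### A. Motions and Minimum Distance

A *motion* places robot $i$ at $R^i(t)\bar{\mathcal P}^i+x^i(t)$ for $t\in\mathbb R$, where $R^i(t)$ is a rotation, and similarly for $j$. A *relative path* is a curve $v(t)=z^i(t)-z^j(t)$, where $z^i$ and $z^j$ are points fixed in the two robots.

At each time, the values $v(t)$ form a compact convex set. Its point of least norm is the separating vector $s^*(t)$, and $h(t)=|s^*(t)|^2$ is the squared distance. The motion is *safe* if $h(t)\ge\epsilon^2$ for all $t$.

For $\beta\in[1,2]$, let $\mathcal M_\beta$ be the class of safe motions whose relative paths are $V$-Lipschitz and satisfy
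$$|v(t+r)-2v(t)+v(t-r)|\le a|r|^\beta\qquad\text{for all }t,r. \tag{1}$$
For $\beta=2$, this says that $\dot v$ is $a$-Lipschitz. For $\beta=1$ and $a\ge2V$, it adds nothing to the speed bound.

### B. Dual Certificates

For $s\in\mathbb R^l$, define
$$\Phi(t,s)=\min_v\big(2s\cdot v(t)-|s|^2\big),$$
with the minimum taken over relative paths. Choosing a path with $v(t)=s^*(t)$ gives
$$\Phi(t,s)\le h(t)-|s-s^*(t)|^2. \tag{2}$$
The unit vector $n^*=s^*/|s^*|$ satisfies $n^*\cdot v\ge\sqrt h$ for every $v$. Hence
$$\Phi(t,d\,n^*(t))\ge d^2\qquad\text{for }0\le d\le\sqrt{h(t)}. \tag{3}$$
In particular $\Phi(t,s^*(t))=h(t)$. Together with (2), this shows that $s^*$ is continuous.

We call $s$ a *certificate* at time $t$ if $\Phi(t,s)\ge\epsilon^2$. In that case $s\ne0$, and $n=s/|s|$ satisfies $n\cdot v\ge(\epsilon^2+|s|^2)/(2|s|)\ge\epsilon$. So $\epsilon n$ is also a certificate. Certificates of norm $\epsilon$ correspond to separating slabs of width $\epsilon$. When $h(t)=\epsilon^2$, (2) shows that $s^*(t)$ is the only certificate.

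### C. The Duality-based QP

Let the robots be polytopes $\{z:A^i(t)z\le b^i(t)\}$ and $\{z:A^j(t)z\le b^j(t)\}$, with inequalities fixed in the body frames. The dual problem in [1] maximizes
$$L(t,\lambda)=-\tfrac14|\lambda^iA^i|^2-\lambda^ib^i-\lambda^jb^j$$
over row vectors $\lambda=(\lambda^i,\lambda^j)\ge0$ with $\lambda^iA^i+\lambda^jA^j=0$. Put $s^T=\frac12\lambda^jA^j=-\frac12\lambda^iA^i$. For every relative path $v=z^i-z^j$,
$$L(t,\lambda)=2s\cdot v-|s|^2-\lambda\cdot\sigma, \tag{4}$$
where the slack $\sigma=(b^i-A^iz^i,\ b^j-A^jz^j)\ge0$ is constant in time. Thus $L\le\Phi(t,s)$. By linear programming duality, equality holds for the best $\lambda$ associated with $s$.

When we discuss the QP, we assume as in [1] that no inequality is redundant and that the active rows at each vertex are linearly independent. The best multipliers are then unique:
$$\lambda^i=\Lambda^i(-2R^{iT}s),\qquad\lambda^j=\Lambda^j(2R^{jT}s). \tag{5}$$
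Here $\Lambda^i(w)$ is the multiplier for maximizing $w\cdot z$ over $\bar{\mathcal P}^i$, and similarly for $j$. These maps are continuous and linear on each normal cone. Let $\kappa$ be a common Lipschitz constant from the Euclidean norm to the maximum norm. The optimal dual solution $\lambda^*$ is (5) at $s=s^*$.

Let $\alpha$ be a locally Lipschitz class-$\mathcal K$ function and let $\epsilon_2>0$. The QP of [1] *accepts* the motion at time $t$ if there is a $\dot\lambda$ such that, with derivatives taken at $(t,\lambda^*(t))$,
$$\begin{aligned}&\dot L\ge-\alpha(h-\epsilon^2),\qquad\tfrac d{dt}(\lambda^iA^i+\lambda^jA^j)=0,\\&|\dot\lambda|_\infty\le M,\qquad\dot\lambda_r\ge0\ \text{ whenever }\lambda_r^*<\epsilon_2.\end{aligned} \tag{6}$$
Otherwise it *rejects* the motion. We call the interval $(0,\epsilon_2)$ the almost-active band.

## III. Dual Rates for Polytopes

This section states the four theorems. Their lower bounds are proved by the examples of Sec. IV.

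The upper bounds start from one calculation. Take a motion in $\mathcal M_2$, and let $s(t)$ move with constant velocity $w$ inside the ball $|s|\le D$. For every relative path and almost every $t$,
$$\frac{d^2}{dt^2}\big(2s\cdot v-|s|^2\big)=4w\cdot\dot v+2s\cdot\ddot v-2|w|^2\le-2\big(|w|^2-2V|w|-Da\big). \tag{7}$$
The right side vanishes when $|w|$ equals
$$B_D:=V+\sqrt{V^2+Da}.$$

### A. Following the Optimal Dual Solution

We first examine the direct approach of tracking $s^*$.

**Theorem 1.**

(a) For convex bodies and a motion in $\mathcal M_2$ with $h\le D^2$ on $[0,T]$, the curve $s^*$ is absolutely continuous on $[0,T]$, and
$$\int_0^T(|\dot s^*|-V)^2\,dt\le(V^2+Da)T+2DV.$$

(b) For any two polytopes with $l\ge3$ and any $p>2$, the integral $\int_0^1|\dot s^*|^p\,dt$ is unbounded over motions in $\mathcal M_2$ with $h\le4\epsilon^2$.

*Proof of (a).* The function $h=\min_v|v|^2$ is locally semiconcave. It therefore has one-sided derivatives with $\dot h(t^+)\le\dot h(t^-)$. These are bounded by $2DV$ on $[0,T]$, since $\sqrt h$ is $V$-Lipschitz.

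Let $0\le t_0<t_1\le T$. Join $s^*(t_0)$ to $s^*(t_1)$ by a chord $s(t)$ with constant velocity $w$, and put $K=|w|^2-2V|w|-Da$. Let $\bar h$ be the affine interpolant of $h$ at $t_0,t_1$. By (2) and (7),
$$h(t)\ge\Phi(t,s(t))\ge\bar h(t)+K(t-t_0)(t_1-t)\qquad\text{on }[t_0,t_1].$$
Comparing derivatives at the two ends gives $2K(t_1-t_0)\le\dot h(t_0^+)-\dot h(t_1^-)$. Summing over any partition of $[0,T]$ yields
$$\sum(|w|-V)^2\,\Delta t\le(V^2+Da)T+2DV.$$
The sums $\sum|w|^2\Delta t$ are thus uniformly bounded. By Riesz's criterion, $s^*$ is absolutely continuous with $\dot s^*\in L^2$. The chord velocities of dyadic partitions converge to $\dot s^*$ in $L^2$, which gives the bound. ∎

Part (a) needs no assumption on how often the closest faces switch. Part (b) shows that no rate bound allows a controller to follow $s^*$ along all motions in $\mathcal M_2$. We therefore turn to suboptimal certificates.

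### B. The Exact Rate Threshold

**Lemma 1.** Take convex bodies and a motion in $\mathcal M_2$. Let $y:[t_0,\infty)\to[0,D^2]$ be continuous and convex, with $y\le h$. Suppose $|s_0|\le D$ and $\Phi(t_0,s_0)\ge y(t_0)$. Then for every $t_1>t_0$ there is an $s_1$ with
$$|s_1|\le D,\qquad|s_1-s_0|\le B_D(t_1-t_0),\qquad\Phi(t_1,s_1)\ge y(t_1).$$

*Proof.* The curve $\hat s(t)=\sqrt{y(t)}\,n^*(t)$ is continuous and has norm at most $D$. By (3), $\Phi(t,\hat s(t))\ge y(t)$. If $|\hat s(t_1)-s_0|\le B_D(t_1-t_0)$, take $s_1=\hat s(t_1)$.

Otherwise, since $\hat s$ is bounded, the intermediate value theorem gives a $t_2>t_1$ with
$$|\hat s(t_2)-s_0|=B_D(t_2-t_0).$$
Let $s(t)$ be the chord from $(t_0,s_0)$ to $(t_2,\hat s(t_2))$. Its speed is exactly $B_D$. By (7), each function $2s\cdot v-|s|^2-y$ is concave on $[t_0,t_2]$. It is non-negative at both ends, and hence throughout. Take $s_1=s(t_1)$. ∎

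**Theorem 2.** Let $B^*=V+\sqrt{V^2+\epsilon a}$.

(a) For convex bodies in any dimension, every motion in $\mathcal M_2$ has a $B^*$-Lipschitz curve of certificates of norm $\epsilon$. The separating plane thus turns at rate at most $B^*/\epsilon$.

(b) For any two polytopes with $l\ge3$ and any $B<B^*$, some motion in $\mathcal M_2$ has no $B$-Lipschitz curve of certificates, of any norm.

*Proof of (a).* Fix a step $\Delta<\epsilon/B^*$, and start at time $t_0$ from any certificate $s_0$ of norm $\epsilon$. Among the certificates at time $t_0+\Delta$ of norm at most $\epsilon$, choose the one nearest to $s_0$. By Lemma 1 with $D=\epsilon$ and $y\equiv\epsilon^2$, it lies within $B^*\Delta$ of $s_0$. Rescale it to norm $\epsilon$. The result is a certificate within $\epsilon\arcsin(B^*\Delta/\epsilon)$ of $s_0$.

Repeat this step and interpolate linearly. As $\Delta\to0$ and $t_0\to-\infty$, the Arzelà–Ascoli theorem gives a $B^*$-Lipschitz limit on $\mathbb R$. Since $\Phi$ is continuous, the limit consists of certificates of norm $\epsilon$. ∎

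**Remark 1.** The update above uses only the current poses and the previous plane. No slack in the clearance is needed, and the set of certificates may shrink to a point. Rigidity is used only to ensure that the values $v(t)$ form a compact convex set.

### C. Higher-order Dual Dynamics

A high-order CBF that carries the plane as a state must differentiate it more than once. Say that a curve $s:\mathbb R\to\mathbb R^l$ has *order $k$ and bound $B$* if its $(k-1)$-th derivative is $B$-Lipschitz. Its *loss* along a motion is the least $\eta\ge0$ such that $\Phi(t,s(t))\ge\epsilon^2-\eta$ for all $t$.

For a given pair of bodies, let $\eta_{k,\beta}(B)$ be the supremum over $\mathcal M_\beta$ of the infimal loss among such curves. Theorem 2 gives $\eta_{1,2}(B)=0$ for $B\ge B^*$. For polytopes in space, this is the only lossless case.

**Theorem 3.** Let $k\ge1$ and $\beta\in[1,2]$, with $(k,\beta)\ne(1,2)$. The following bounds hold for all sufficiently large $B$.

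(a) For convex bodies in any dimension, $\eta_{k,\beta}(B)\le CB^{-2\beta/(2k-\beta)}$, where $C$ depends only on $\epsilon,V,a,k,\beta$.

(b) For any two polytopes with $l\ge3$, $\eta_{k,\beta}(B)\ge cB^{-2\beta/(2k-\beta)}$.

(c) For any two polytopes with $l\ge3$, there is one analytic periodic translation in $\mathcal M_2$ that has no differentiable curve of certificates. Along it, for each $k\ge2$, every curve of order $k$ and bound $B$ has loss at least $cB^{-2/(k-1)}$.

Part (a) is proved in Appendix A.

**Remark 2.** The exponent in (c) equals the one in (a) at $\beta=2$. So assuming more smoothness than bounded acceleration does not improve the rate. Robot $j$ is at rest in all our examples, so $s$ is a fixed linear function of $\lambda^j$. By (4), the lower bounds then also apply to curves of multipliers, up to a constant factor in $B$.

### D. Consequences for the QP

The QP of [1] recomputes $\lambda^*$ at every state and uses $\dot\lambda$ only as a virtual rate. It therefore needs a separate statement.

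**Theorem 4.** Let the polytopes satisfy the assumptions of Sec. II-C.

(a) Take a continuously differentiable motion in $\mathcal M_2$ with $\|\dot R^i\|,\|\dot R^j\|\le W$. Suppose that $\dot h\ge-\alpha(h-\epsilon^2)$ almost everywhere. Then the QP accepts the motion at every time when no entry of $\lambda^*$ lies in $(0,\epsilon_2)$ and
$$M\ge2\kappa\big(V+\sqrt{V^2+da}+dW\big),\qquad d=\sqrt h.$$

(b) Let $l\ge3$, $\beta\in[1,2)$ and $\alpha(r)=\gamma r$ with $\gamma>0$. For all large $M$, there is an analytic motion in $\mathcal M_\beta$ with constant $h$ and
$$h-\epsilon^2\ge cM^{-2(\beta-1)/(2-\beta)}$$
that the QP rejects on an interval of times, for every $\epsilon_2>0$.

Part (a) is proved in Appendix B.

**Remark 3.** In (a), a finite $M$ suffices although the true rate of $\lambda^*$ can be arbitrarily large. In (b) with $\beta=1$, the rejected motions have $\dot h=0$ and stay outside the margin by an amount independent of $M$. A plane planned freely along the motion loses only $O(B^{-2})$ in the same class, by Theorem 3(a).

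## IV. Examples

### A. Setup

Take any two polytopes in $\mathbb R^l$ with $l\ge3$. Robot $j$ stays at rest, and robot $i$ has pose $(R,x)$. Write
$$n(\phi)=\cos\phi\,e_3+\sin\phi\,e_2,\qquad m(\phi)=\cos\phi\,e_2-\sin\phi\,e_3.$$

Choose an edge of each polytope, and a unit vector in the relative interior of each edge's normal cone. These cones have dimension $l-1\ge2$. Aligning the edges and making the two normals opposite gives reference placements with the following properties, for some $r_0>0$ and $\phi_0\in(0,1]$:

- both polytopes contain the segment $[-r_0,r_0]e_1$;
- $n(\phi)\cdot z^j\le0\le n(\phi)\cdot z^i$ for all $|\phi|\le\phi_0$, $z^i\in\bar{\mathcal P}^i$ and $z^j\in\bar{\mathcal P}^j$.

For $0<\vartheta\le1$, let
$$R(\phi,\vartheta)=\exp\big(\vartheta(m(\phi)e_1^T-e_1m(\phi)^T)\big).$$
This rotation fixes $n(\phi)$ and sends $e_1$ to $\cos\vartheta\,e_1+\sin\vartheta\,m(\phi)$. It satisfies $\|R-I\|\le\vartheta$, and its first two derivatives in $\phi$ are $O(\vartheta)$.

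**Lemma 2.** Let $R=R(\phi,\vartheta)$ and $x=d\,n(\phi)+\zeta\,m(\phi)$, with $d>0$ and $|\phi|\le\phi_0$. Then $h\ge d^2$. If also $|\zeta|\le r_0\sin\vartheta$, then $s^*=d\,n(\phi)$.

*Proof.* Since $R^Tn=n$, we have $n\cdot(Rz^i+x-z^j)\ge d$. For $|\xi|\le r_0$, the points $z^i=\xi e_1$ and $z^j=\xi\cos\vartheta\,e_1$ give
$$v=d\,n+(\zeta+\xi\sin\vartheta)\,m. \tag{8}$$
Under the second hypothesis, some such $\xi$ cancels the last term. ∎

### B. Results

*1) Passing near parallel edges (Theorem 1(b)):* Fix a small $\rho>0$ and let $0<\delta\le\rho$. Take
$$x=2\epsilon e_3,\qquad R(t)=\exp\big(w(t)e_1^T-e_1w(t)^T\big),\qquad w(t)=\delta e_2-\rho\sin t\,e_3.$$
The matrices $R-I$, $\dot R$ and $\ddot R$ are $O(\rho)$, uniformly in $\delta$. For small $\rho$, the motion lies in $\mathcal M_2$ and has $h\le4\epsilon^2$.

Here $R=R(\phi,\vartheta)$ with $\tan\phi=\rho\sin t/\delta$ and $\vartheta=|w|\ge\delta$. Also $x=2\epsilon\cos\phi\,n-2\epsilon\sin\phi\,m$. For $0\le t\le c\delta^2$ with $c$ small, both hypotheses of Lemma 2 hold. On this interval $s^*=2\epsilon\cos\phi\,n(\phi)$, so
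$$|\dot s^*|=2\epsilon\dot\phi\ge\epsilon\rho/(2\delta).$$
Hence $\int_0^1|\dot s^*|^pdt\ge c\,\delta^{2-p}$, which diverges as $\delta\to0$. ∎

*2) Attaining the threshold (Theorem 2(b)):* Choose $\omega$ with $\max(B,2V)<\epsilon\omega<B^*$. Then $0<\epsilon\omega^2-2V\omega<a$. Choose $V'\in(0,V)$ so close to $V$ that $a'=\epsilon\omega^2-2V'\omega$ also lies in $(0,a)$. Near $t=0$, set
$$x(t)=\epsilon\,n(\omega t)+(V'-\epsilon\omega)\,t\,m(\omega t).$$
Since $dn/d\phi=m$ and $dm/d\phi=-n$,
$$x(0)=\epsilon e_3,\qquad\dot x(0)=V'e_2,\qquad\ddot x(0)=a'e_3.$$
Choose $0<t_1\le\phi_0/\omega$ such that $|\dot x|<V$, $|\ddot x|<a$ and $e_3\cdot\ddot x>0$ on $[-t_1,t_1]$. Outside this interval, continue $x$ with constant velocity. Then $e_3\cdot x\ge\epsilon+\mu$ for all $|t|\ge t_1$, for some $\mu>0$.

Let $R(t)=R(\omega t,\vartheta)$ for all $t$, with $\vartheta$ a small constant. The rotation adds only $O(\vartheta)$ to speeds and accelerations, so the bounds $V$ and $a$ still hold. The motion is safe for $|t|\le t_1$ by Lemma 2. It is safe for $|t|\ge t_1$ because $e_3\cdot v\ge\epsilon+\mu-O(\vartheta)\ge\epsilon$.

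For $t$ close enough to $0$, Lemma 2 gives $s^*=\epsilon\,n(\omega t)$ and $h=\epsilon^2$. This is then the only certificate, and its speed is $\epsilon\omega>B$. ∎

*3) Rocking at constant distance (Theorem 3(b)):* Let $d\in[\epsilon,2\epsilon]$ and $\tau\in(0,1]$. Put $\theta=c_0\tau^{\beta/2}$ with $c_0$ small, and define
$$\phi(t)=\theta\sin(t/\tau),\qquad r_0\sin\vartheta=d\tan\theta,\qquad R=R(\phi,\vartheta),\qquad x=\frac{d}{\cos\phi}\,e_3. \tag{9}$$
This is the pose of Lemma 2 with $\zeta=-d\tan\phi$. Therefore $h\equiv d^2$ and $s^*=d\,n(\phi(t))$.

We have $\vartheta=O(\theta)$. Every relative path thus satisfies $\partial_\phi v=O(\theta)$ and $\partial_\phi^2v=O(1)$, and so
$$|v(t)-v(0)|\le C\theta^2,\qquad|\dot v|\le C\theta^2/\tau,\qquad|\ddot v|\le C\theta^2/\tau^2.$$
The speed is at most $Cc_0^2$. The left side of (1) is at most $C\theta^2\min(1,r^2/\tau^2)\le Cc_0^2|r|^\beta$. We can therefore fix $c_0$, independently of $\tau$ and $d$, so that the motion lies in $\mathcal M_\beta$.

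Take $d=\epsilon$, and let $s$ have order $k$, bound $B$ and loss $\eta$. By (2), $|s-s^*|\le\sqrt\eta$. At the times $\pi\tau/2,\ 3\pi\tau/2,\dots$, the value $e_2\cdot s^*$ alternates between $\pm\epsilon\sin\theta$. The $k$-th finite difference of $e_2\cdot s$ at these times gives
$$2^k(\epsilon\sin\theta-\sqrt\eta)\le B(\pi\tau)^k.$$
For large $B$, choose $\tau$ such that $B(\pi\tau/2)^k=\epsilon\theta/4$. Then $\tau=\Theta(B^{-2/(2k-\beta)})$. Since $\sin\theta\ge\theta/2$, we obtain
$$\eta\ge\epsilon^2\theta^2/16\ge cB^{-2\beta/(2k-\beta)}.\qquad∎$$

*4) Rejection by the QP (Theorem 4(b)):* Use the motion (9), and the relative path (8) with $\xi=r_0$. It satisfies $s^*\cdot v\equiv d^2$. Since $|s^*|$ is constant, it follows that
$$s^*\cdot\dot v=-\dot s^*\cdot(v-s^*).$$
Evaluating (4) at $\lambda^*$ gives $\lambda^*\cdot\sigma=0$. So $\sigma$ is supported on the zero entries of $\lambda^*$, and the sign constraints in (6) imply $\dot\lambda\cdot\sigma\ge0$.

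Let $\dot\lambda$ satisfy the last three constraints in (6), and put $\dot s^T=\frac12\dot\lambda^jA^j$. Then $|\dot s|\le KM$, where $K$ is half the sum of the row norms of $A^j$. Differentiating (4), we get
$$\dot L\le2(\dot s-\dot s^*)\cdot(v-s^*)\le2d(\tan\theta-\tan\phi)(KM-d\dot\phi).$$
For large $M$, choose $\tau$ such that $\epsilon\theta/\tau=2KM$. Then $\theta=\Theta(M^{-\beta/(2-\beta)})$, independently of $d$. At $t=0$, the right side above is at most $-2\epsilon\theta KM$.

Finally, choose $d$ by
$$d^2-\epsilon^2=\min\big(3\epsilon^2,\ \epsilon\theta KM/\gamma\big)\ge cM^{-2(\beta-1)/(2-\beta)}.$$
The first constraint in (6) requires $\dot L\ge-\epsilon\theta KM$, so it fails at $t=0$. Our upper bound on $\dot L$ is continuous in $t$, so it fails on an interval. ∎

*5) Translating past a corner (Theorem 3(c)):* This example uses different placements. Put a vertex of a two-dimensional face of robot $j$ at the origin. Arrange that the face lies in the span of $e_1,e_2$ and is exactly the set where $e_3\cdot z^j$ is maximal. Arrange also that its two edges at the origin have directions
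$$g_\pm=\pm\cos\psi\,e_1-\sin\psi\,e_2,\qquad0<\psi<\pi/2.$$
Place robot $i$ so that the origin is the unique minimizer of $e_3\cdot z^i$. Translate it by
$$x(t)=\xi e_1+\sqrt{\epsilon^2-\xi^2\sin^2\psi}\;e_3,\qquad\xi=\rho\sin t,$$
with $\rho>0$ small. This motion is analytic and periodic, with speed and acceleration $O(\rho)$. We claim that $s^*$ equals
$$\hat s=\xi\sin^2\psi\,e_1+|\xi|\sin\psi\cos\psi\,e_2+\sqrt{\epsilon^2-\xi^2\sin^2\psi}\;e_3.$$

Let $\pm$ be the sign of $\xi$. Then $x-\hat s=|\xi|\cos\psi\,g_\pm$ lies on an edge of robot $j$, so $\hat s$ is the value of a relative path. Direct calculation gives
$$|\hat s|=\epsilon,\qquad\hat s\cdot g_\pm=0,\qquad\hat s\cdot g_\mp\le0.$$
Hence $\hat s\cdot z^j\le0$ on the face. Since $\hat s=\epsilon e_3+O(\rho)$, the same holds at the other vertices of robot $j$, and $\hat s\cdot z^i\ge0$ on $\bar{\mathcal P}^i$. Thus $\hat s\cdot v\ge\hat s\cdot x=\epsilon^2$ for every $v$, which proves the claim.

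We have shown that $h\equiv\epsilon^2$. The only certificate has second coordinate $b|\sin t|$, where $b=\rho\sin\psi\cos\psi$, and so is not differentiable.

Now let $s$ have order $k\ge2$, bound $B$ and loss $\eta$. Take the nodes $-\tau,0,\tau,\dots,(k-1)\tau$ with $\tau$ small. On them, $|\sin t|$ differs from $\sin t$ only at the first node, by $2\sin\tau$. Its $k$-th difference therefore has magnitude at least $2\sin\tau-\tau^k\ge\tau$. By (2),
$$b\tau-2^k\sqrt\eta\le B\tau^k.$$
Choosing $B\tau^{k-1}=b/2$ gives $\eta\ge cB^{-2/(k-1)}$. ∎

### C. Discussions

*1) The planar case:* Between disjoint polygons, some closest pair contains a vertex. So $s^*$ is a continuous selection from finitely many curves, each the displacement between a vertex and its projection onto the other polygon. These curves are Lipschitz when body velocities and distances are bounded, and then so is $s^*$. The unbounded rates above therefore cannot appear in the planar sofa simulation of [1].

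*2) Choice of dual dynamics:* Bounding the robots' acceleration makes a bounded first-order dual rate lossless. Bounding the plane's acceleration does not: the loss at $k=\beta=2$ is $\Theta(B^{-2})$ for polytopes in space. An exact method for force-controlled robots must either allow the plane's velocity to jump or avoid carrying a continuous certificate.

*3) Scope:* The lower bounds in Theorems 2 and 3 hold even when the whole motion is known in advance. The construction for Theorem 3(a) uses a short preview of the motion, and bounds derivatives of $s$ rather than of $\lambda$. Theorem 4(a) says which motions the constraints admit, and does not assert that the closed loop has bounded acceleration. Theorem 4(b) concerns conservatism and does not contradict the safety guarantee of [1].

## V. Conclusion

We have determined how fast a dual certificate must move between rigid polytopes in dimension at least three. Under bounded speed and acceleration, the exact threshold is $V+\sqrt{V^2+\epsilon a}$. For rougher motions or smoother certificates, a loss is unavoidable, and we have found its order. The same arguments give a sufficient rate bound for the QP of [1] outside its almost-active band, and show that a speed bound alone admits none. The sharp constants in Theorem 3, and a construction attaining its rates without preview, are left open.

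## Appendix

### A. Proof of Theorem 3(a)

We smooth the motion, apply Theorem 2(a), and then smooth the certificate. Fix a smooth even probability density $\chi$ supported in $[-1,1]$, and let $\chi_\tau(r)=\chi(r/\tau)/\tau$ for small $\tau\le1$.

*1) Smoothing the motion:* Put $v_\tau=\chi_\tau*v$. Both $\chi_\tau$ and $\ddot\chi_\tau$ are even, and $\ddot\chi_\tau$ has integral zero. Hence (1) gives
$$|v_\tau-v|\le a\tau^\beta/2,\qquad|\dot v_\tau|\le V,\qquad|\ddot v_\tau|\le a_\tau:=Ca\tau^{\beta-2}.$$
At each time, the values $v_\tau(t)$ form an affine image of $\bar{\mathcal P}^i\times\bar{\mathcal P}^j$. This set is compact and convex, and lies at distance at least $\epsilon_\tau=\epsilon-a\tau^\beta/2>0$ from the origin.

By Theorem 2(a) and Remark 1, there is a curve $s$ with $|s|=\epsilon_\tau$ and $s\cdot v_\tau\ge\epsilon_\tau^2$ for all $v$. Its Lipschitz constant is at most
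$$V+\sqrt{V^2+\epsilon a_\tau}\le C\tau^{\beta/2-1}.$$

*2) Smoothing the certificate:* Let $\bar s=\chi_\tau*s$. Then $|\bar s|\le\epsilon_\tau$ and
$$|\bar s^{(k)}|=|\chi_\tau^{(k-1)}*\dot s|\le C\tau^{\beta/2-k}.$$
Fix $t$ and write $E(r)=v_\tau(t+r)-v_\tau(t)$. Then
$$\bar s(t)\cdot v_\tau(t)=\int\chi_\tau(r)\,(s\cdot v_\tau)(t+r)\,dr-s(t)\cdot\int\chi_\tau(r)E(r)\,dr-\int\chi_\tau(r)\big(s(t+r)-s(t)\big)\cdot E(r)\,dr.$$
The first term is at least $\epsilon_\tau^2$. Because $\chi_\tau$ is even, the second has magnitude at most $\epsilon a_\tau\tau^2/2\le C\tau^\beta$. The third has magnitude at most $CV\tau^{\beta/2+1}\le C\tau^\beta$, since $\beta\le2$.

Replacing $v_\tau$ by $v$ costs a further $C\tau^\beta$. Therefore
$$\Phi(t,\bar s(t))\ge2\epsilon_\tau^2-|\bar s(t)|^2-C\tau^\beta\ge\epsilon^2-C\tau^\beta.$$
For large $B$, choose $\tau$ so that the bound on $\bar s^{(k)}$ equals $B$. The loss is then at most $CB^{-2\beta/(2k-\beta)}$. ∎

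### B. Proof of Theorem 4(a)

Let $t_0$ be a time as in the statement, and put $d=\sqrt{h(t_0)}$. For $t\ge t_0$, let $y$ solve
$$\dot y=-\alpha(y-\epsilon^2),\qquad y(t_0)=d^2.$$
The function $y$ is non-increasing and stays in $[\epsilon^2,d^2]$. Since $\alpha$ is increasing, $\dot y$ is non-decreasing, so $y$ is convex. The comparison lemma gives $h\ge y$.

Apply Lemma 1 with $D=d$ and $s_0=s^*(t_0)$. For every $\Delta>0$, it gives an $s_\Delta$ with
$$|s_\Delta-s_0|\le B_d\Delta,\qquad\Phi(t_0+\Delta,s_\Delta)\ge y(t_0+\Delta).$$
Let $\lambda_\Delta$ be the multipliers (5) for $s_\Delta$ at time $t_0+\Delta$. They are dual feasible, and
$$L(t_0+\Delta,\lambda_\Delta)\ge y(t_0+\Delta),\qquad|\lambda_\Delta-\lambda^*(t_0)|_\infty\le2\kappa(B_d+dW)\Delta\le M\Delta.$$

Let $\dot\lambda$ be a limit point of $(\lambda_\Delta-\lambda^*(t_0))/\Delta$ as $\Delta\downarrow0$. It satisfies the remaining requirements of (6):

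- The bound $|\dot\lambda|_\infty\le M$ passes to the limit.
- The dual equality holds at both $t_0$ and $t_0+\Delta$, so its derivative vanishes.
- An entry of $\lambda^*(t_0)$ below $\epsilon_2$ is zero by hypothesis. Since $\lambda_\Delta\ge0$, the corresponding entry of $\dot\lambda$ is non-negative.
- Since $L(t_0,\lambda^*(t_0))=y(t_0)$, taking difference quotients gives $\dot L\ge\dot y(t_0)=-\alpha(h(t_0)-\epsilon^2)$.

The QP therefore accepts the motion at $t_0$. ∎
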